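# A Sharp Block-Size Threshold for Joint Distribution-Free Inference in Uniformly Sampled Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured conformal inference gives joint confidence regions for $K$ entries in one column of a partially observed matrix. We determine how far such guarantees extend to $K\times L$ blocks, which arise when a bundle of $L$ items is recommended to a group of $K$ users. Entries are sampled independently with a known probability $p\to0$, the test block is uniformly random, and the miscoverage level is fixed and at most $1/3$. Let $d_c$ and $d_r$ be the expected numbers of calibration entries per column and per row. For $2\le K\le d_c$ and $2\le L\le d_r$, valid regions can asymptotically match the width of the oracle hyper-cube if and only if $KL=o(d_cd_r)$. Otherwise, every valid method exceeds any prescribed multiple of the oracle width, with non-vanishing probability, on some matrix. The positive result holds even when no $3\times3$ block is fully observed. For $K\times K$ blocks in an $n\times n$ matrix, with $K\le n/\log n$, the threshold is $K=o(pn)$ and is attained in polynomial time.

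*Keywords:* conformal inference; matrix completion; minimax lower bounds; simultaneous inference.

## 1 Introduction

### 1.1 Uncertainty Estimation for Groups and Bundles

Suppose a streaming service proposes a season of $L$ films to a club of $K$ members. To promise that nobody will dislike any of the films, it needs intervals that cover all $KL$ ratings at once. The prediction errors are dependent, since they share users and films, so a Bonferroni correction can be very wasteful.

Liang, Xie, Tong and Sesia [1] treat the case $L=1$, and by transposition the case $K=1$. Their method, SCMC, calibrates a black-box completion algorithm on observed groups that have the same shape as the test group. They suggest adapting this strategy to other sets of entries.

For blocks, the calibration examples may not exist. If an $n\times n$ matrix has $d$ sampled entries per row on average, the expected number of fully observed $3\times3$ blocks is at most $d^9/n^3$. This vanishes when $d=o(n^{1/3})$. We therefore ask which block sizes can be calibrated by any method.

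### 1.2 Preview of Our Contributions

We assume uniform independent sampling and a uniformly random test block. The answer is governed by
$$\Lambda=\frac{d_c\,d_r}{KL},$$
where $d_c$ and $d_r$ are the expected numbers of calibration entries per column and per row.

#### 1.2.1 A Limit for All Methods

Let $K,L\ge2$ and $\alpha\le1/3$, with sparse sampling and a block that is small relative to the matrix. If $\Lambda$ stays bounded, no valid method can compete with the oracle hyper-cube. This remains true if the method chooses the shape and center of its region, and if it may exceed the oracle width by an arbitrary factor.

#### 1.2.2 Calibrating Blocks That Are Never Observed

When $K\le d_c$ and $L\le d_r$, the condition $\Lambda\to\infty$ is also sufficient. The method uses only calibration groups within a single column (or row), like those of SCMC. Its basis is a comparison lemma, with constants independent of $K$ and $L$. The lemma shows that block coverage is controlled by single-column failure probabilities over subpopulations of users.

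#### 1.2.3 Reaching the Threshold in Polynomial Time

The general method is an exhaustive search. For $K\times K$ blocks in an $n\times n$ matrix with $K\le n/\log n$, a minimum cut followed by a convex program reaches the same threshold, $K=o(d)$.

### 1.3 Related Works

The closest work is [1], which builds on the entrywise intervals of Gui, Barber and Ma [2]. Lee, Kim and Jung [3] cover random subsets of missing entries, again by calibrating on observed subsets of the same size. Lunde et al. [4] study individual entries of exchangeable arrays. We know of no earlier threshold for blocks.

The single-column problem resembles estimating the probability of no success in $N$ trials, from $B$ trials on each of $m$ units. Zhang, Wen and Chen [5] show that this is possible exactly when $N=o(\min\{B^2,B\log m\})$, so one can extrapolate beyond the sampling depth. Our lower bound rules out such a gain for square blocks.

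Block coverage is the density of a complete bipartite graph, so graph limit theory also applies. A sampled matrix can be estimated in normalized cut norm at rate $d^{-1/2}$ [6], and the classical counting lemma [7] multiplies this error by $K^2$. That route reaches $K=o(d^{1/4})$. We reach $K=o(d)$ and prove that this is optimal.

Several of our tools are standard. The lower bound uses a planted partition and a second-moment calculation, as in block-model testing [8]. The comparison lemma uses Lindeberg-style replacement. The use of Grothendieck's inequality on sparse samples follows Guédon and Vershynin [9].

### 1.4 Outline of the Paper

Section 2 states the problem. Section 3 presents the general method and the upper and lower bounds, Section 4 gives the polynomial-time method, and Section 5 discusses limitations. Appendix A1 relates our sampling model to that of [1], and Appendix A2 contains the proofs.

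## 2 Setup and Problem Statement

Let $M\in\mathbb R^{n_r\times n_c}$ be an arbitrary fixed matrix. Let $\hat M$ be a black-box estimate, trained on independent data and treated as fixed. Each index belongs to the calibration set $\mathcal D$ independently, with known probability $p$. Put $d_c=pn_r$ and $d_r=pn_c$.

The test block is $S\times T$, where $S$ is a uniform $K$-subset of $[n_r]$ and $T$ is a uniform $L$-subset of $[n_c]$. The sets $S,T,\mathcal D$ are independent.

A *procedure* maps $(\mathcal D,M_{\mathcal D},\hat M,S,T)$, and possibly independent randomness, to a region $\hat C\subseteq\mathbb R^{S\times T}$. It is *valid* if
$$\mathbb P[M_{S\times T}\in\hat C]\ge1-\alpha\qquad\text{for every }M.$$
Its *half-width* $W$ is half the $\ell_\infty$ diameter of $\hat C$, with $W=0$ for the empty region.

The benchmark is an oracle that knows the distribution of the largest residual in the block:
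$$F_M(t)=\mathbb P\Big[\max_{(r,c)\in S\times T}|M_{rc}-\hat M_{rc}|\le t\Big],\qquad Q_M(\beta)=\inf\{t\ge0:F_M(t)\ge\beta\}.$$
Here $\inf\emptyset=\infty$. The oracle hyper-cube at level $\beta$ has half-width $Q_M(\beta)$.

For $A\ge1$, call a procedure *$(A,\eta)$-efficient* if
$$\mathbb P\big[W>A\,Q_M(1-\alpha+\eta)\big]\le\eta\qquad\text{for every }M.$$
This condition weakens as $A$ or $\eta$ increases. Let $\eta_A^*$ be the infimum of the $\eta$ for which a valid $(A,\eta)$-efficient procedure exists. Matching the oracle asymptotically means that $\eta_1^*\to0$.

## 3 Methods

### 3.1 Method Outline

For a set $B\subseteq[n_r]\times[n_c]$, write $B_c=\{r:(r,c)\in B\}$ and
$$Z(B)=\mathbb P[(S\times T)\cap B=\emptyset].$$
If $B^t=\{(r,c):|M_{rc}-\hat M_{rc}|>t\}$, then $F_M(t)=Z(B^t)$.

Define the *column profile* of $B$ by
$$H_B(I)=L\cdot\mathbb P[S\cap I=\emptyset,\ S\cap B_c\ne\emptyset],\qquad I\subseteq[n_r],$$
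where $c$ is an independent uniform column. Up to a known factor, this is the single-column failure probability for a group drawn from the users outside $I$.

We estimate this profile, and then search over the sets $B'$ that could have produced the estimate. The parameters are
$$b=\frac{d_r}{L},\qquad s=\frac{n_r}{K}\log b,\qquad\theta=\frac{4\log b}{\sqrt b},\qquad\zeta=50\,\theta,$$
and the method assumes
$$K\le d_c,\qquad b\ge3,\qquad\zeta\le\alpha/2.\tag{1}$$

**Algorithm 1** (Block calibration from single-column groups).

1. Assemble the groups of Section 3.2 and compute the estimates $\hat H_t$ of Section 3.4.
2. Call $B'\subseteq[n_r]\times[n_c]$ *compatible with $t$* if
$$1+\hat H_t(I)\le(1+8\theta)\big(1+H_{B'}(I)\big)\quad\text{for all }|I|\le s.$$
3. Let $\hat F(t)$ be the largest value of $Z(B')$ over compatible sets, or $0$ if there are none.
4. Output the hyper-cube centered at $\hat M_{S\times T}$ with half-width
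$$\hat\tau=\inf\{t\ge0:\hat F(t)\ge1-\alpha+2\zeta\}.$$

### 3.2 Assembling the Calibration Groups

Let $m=\lfloor d_c/K\rfloor$. From $\mathcal D$ we extract $m$ independent samples, each with inclusion probability $p/m$. To do so, retain each entry of $\mathcal D$ with probability $\{1-(1-p/m)^m\}/p$. Assign each retained entry to a Bernoulli$(p/m)$ subset of the $m$ samples, conditioned to be nonempty.

Index the $mn_c$ pairs of a sample and a column by $i$, and let $c_i$ be the column. If the sample has at least $K$ entries in that column, choose $K$ of their rows uniformly to form $S_i$. Otherwise set $S_i=\emptyset$.

The $S_i$ are independent. Each is a uniform $K$-subset conditionally on being nonempty, which happens with probability
$$\pi=\mathbb P[\mathrm{Bin}(n_r,p/m)\ge K]\ge1/2.$$
The inequality holds because a binomial variable is at least the integer part of its mean with probability at least $1/2$ [10]. Put $\nu=\pi mn_c/L$.

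### 3.3 A General Comparison Lemma

The following result turns information about single columns into information about blocks.

**Lemma 1.** *Let $L<n_c$ and $s,\delta>0$. Suppose that*
$$H_B(I)\le H_{B'}(I)+\delta\big(1+H_{B'}(I)\big)\quad\text{for all }|I|\le s.$$
*Then*
$$Z(B')\le Z(B)+2\delta+2e^{-Ks/(2n_r)}+\frac{L}{n_c-L}.$$

Intuitively, the other $L-1$ columns affect a given column only through the set of users that they exclude. Large excluded sets hardly matter, because the test group rarely avoids them.

### 3.4 Estimation of the Column Profile

Let $\omega(I)=\mathbb P[S\cap I=\emptyset]$, which is known, and define
$$\hat H_t(I)=\begin{cases}\nu^{-1}\,\#\{i:S_i\cap I=\emptyset,\ S_i\cap B^t_{c_i}\neq\emptyset\},&K\le b,\\[2pt]\nu^{-1}\,\omega(I)\,\#\{i:S_i\cap B^t_{c_i}\not\subseteq I\},&K>b.\end{cases}$$
Both expressions use only observed entries.

A union bound over $I$ costs a factor $\log K$, which would spoil the threshold for large groups. The second expression avoids this cost through the next lemma.

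**Lemma 2.** *Let $D_1,D_2,\dots$ be finitely many independent random subsets of a finite set. Put $N(I)=\#\{i:D_i\not\subseteq I\}$ and $\mu(I)=\mathbb EN(I)$. For any $s\ge1$, $\nu>0$ and $0<\theta\le1/2$, with probability at least $1-4\theta^{-2s}e^{-\theta^2\nu}$,*
$$|N(I)-\mu(I)|\le7\theta\big(\nu+\mu(I)\big)\quad\text{for all }|I|\le s.$$

**Lemma 3.** *Under (1), for each fixed $t$, with probability at least $1-1/b$,*
$$|\hat H_t(I)-H_{B^t}(I)|\le8\theta\big(1+H_{B^t}(I)\big)\quad\text{for all }|I|\le s.$$

### 3.5 Finite-Sample Upper and Lower Bounds

Lemmas 1 and 3 give the guarantee for our method.

**Theorem 1.** *Let $\alpha\in(0,1)$ and assume (1). For every $M$, with probability at least $1-2/b$,*
$$Q_M(1-\alpha+\zeta)\le\hat\tau\le Q_M(1-\alpha+2\zeta).$$
*Algorithm 1 is valid, and $\eta_1^*\le400\,b^{-1/2}\log b$.*

The next result applies to all procedures.

**Theorem 2.** *For each $\alpha\in(0,1/3]$ there is $c_\alpha>0$ with the following property. Let $K,L\ge2$, put $\Lambda_+=\max\{1,\Lambda\}$, and suppose that*
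$$\max\Big\{p,\ \frac K{n_r},\ \frac L{n_c}\Big\}\le\frac{c_\alpha}{\Lambda_+}.$$
*Then $\eta_A^*\ge c_\alpha/\Lambda_+$ for every $A\ge1$.*

The hard matrices have all their errors in a core of about $2n_r/K$ users and $2n_c/L$ items. The test block meets this core in a $2\times2$ block with constant probability. A hidden division of the core into two communities therefore changes the joint coverage. However, each column of the core has only about $2d_c/K$ observations, and each row about $2d_r/L$. These are too few to reveal the division.

**Corollary 1.** *Fix $\alpha\in(0,1/3]$. Consider a sequence of problems with $p\to0$, and any sequence of factors $A\ge1$.*

1. *If $2\le K\le d_c$ and $2\le L\le d_r$, then $\eta_A^*\to0$ if and only if $KL=o(d_cd_r)$.*
2. *If $n_r=n_c=n$ and $2\le K=L=o(n)$, then $\eta_A^*\to0$ if and only if $K=o(pn)$.*

## 4 Computational Shortcuts

We now replace the exhaustive search when $n_r=n_c=n$ and $K=L$. Let $h=n/K$, so that $b=ph$, and let $g=b^{1/27}$. For a matrix $Y$, write
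$$Y(I,J)=h^{-2}\sum_{r\in I,\,c\in J}Y_{rc},\qquad\Phi_Y(I,J)=Y(I^c,J^c)+g\,\frac{|I|+|J|}{h}.$$
For $Y\in[0,1]^{n\times n}$, define
$$Z^\circ(Y)=\mathbb E\prod_{i,j\le K}(1-Y_{r_ic_j}),$$
where the $r_i$ and $c_j$ are independent and uniform. We identify sets of entries with their indicator matrices.

The algorithm first removes the rows and columns on which the black box fails very often. It then fits a bounded matrix to the remainder.

**Algorithm 2** (Estimating $F_M(t)$).

1. Let $X$ be $p^{-1}$ times the indicator of $B^t\cap\mathcal D$.
2. Find $(I_0,J_0)$ minimizing $\Phi_X$. If the minimum exceeds $g^2$, return $0$.
3. Put $U=I_0^c$ and $V=J_0^c$. Let $I_1$ be the set of $r\in U$ with $X(\{r\},V)>1/(gh)$, and define $J_1\subseteq V$ symmetrically.
4. Let $\|Y\|_\star$ be the maximum of the following quantities:
   - $|Y(U,V)|$;
   - $|Y(I,V)|$ and $|Y(U,J)|$, over $I\subseteq U$ and $J\subseteq V$ of size at most $\lceil h\rceil$;
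   - $h^{-2}\sum_{r\in I_1,c\in J_1}Y_{rc}\langle x_r,y_c\rangle$, over vectors $x_r,y_c$ of norm at most one.
5. Find $\hat Y\in[0,1]^{U\times V}$ minimizing $\|\hat Y-X\|_\star$ to within $1/g$. Extend it by ones outside $U\times V$.
6. Return a Monte Carlo estimate of $Z^\circ(\hat Y)$.

Step 2 is a minimum cut. Join a source to each row, and each column to a sink, with capacity $g/h$. Join row $r$ to column $c$ with capacity $X_{rc}/h^2$.

Step 5 minimizes a seminorm that can be evaluated, with subgradients, by sorting and semidefinite programming. The ellipsoid method solves it to the required accuracy in polynomial time [11].

**Theorem 3.** *Let $\alpha\in(0,1)$, $n_r=n_c=n$ and $2\le K=L\le n/\log n$. There is a valid randomized procedure, running in time polynomial in $n$, that is $(1,\eta)$-efficient with*
$$\eta=C\Big(\frac{K}{pn}\Big)^{1/27}.$$
*Here $C$ is an absolute constant.*

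## 5 Discussion

Under the assumptions of Corollary 1, the limit for joint inference is set by the numbers of ratings per user and per item. Fully observed blocks are unnecessary. On the other hand, once $KL$ is comparable to $d_cd_r$, enlarging the matrix at fixed $d_c$ and $d_r$ does not remove the obstruction.

The threshold is sharp, but the rates below it do not match. Where both results apply, Theorems 1 and 2 place $\eta_1^*$ between the orders $\Lambda^{-1}$ and $\Lambda^{-1/4}\log\Lambda$. Our constants are far too large for practical use, and we report no experiments.

We also leave open the full picture when $K>d_c$ but $\Lambda\to\infty$, efficient algorithms for unbalanced blocks, and sharp thresholds under heterogeneous sampling.

## A1 Relation to the Sampling Model of SCMC

*Training data.* A Bernoulli$(p_0)$ sample can be randomly represented as the union of independent Bernoulli$(p_1)$ and Bernoulli$(p)$ samples, where $(1-p_1)(1-p)=1-p_0$. One trains on the first and calibrates on the second. For the lower bound, one may take a black box that ignores its data and set $p=p_0$. The procedure then has access to every observation.

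*Fixed sample size.* The model of [1] fixes the number of observations $n_{\rm obs}$. With uniform weights, such a sample can be thinned to a Bernoulli sample of mean size $n_{\rm obs}/2$. It can also be extracted from one of mean size $2n_{\rm obs}$. By Chernoff's bound, each conversion fails with probability at most $e^{-n_{\rm obs}/6}$, and returning the whole space on failure preserves validity. Our bounds therefore transfer, with a factor two in $p$ and this additive error.

*Missing test entries.* Our test block may contain observed entries. Drawing it among the fully missing blocks changes each probability by at most $p_0KL$. In the square case with $d=p_0n$, this vanishes when $K=O(d)$ and $d=o(n^{1/3})$.

## A2 Mathematical Proofs

### A2.1 A General Comparison Lemma

**Proof of Lemma 1.** Let $\tilde Z$ be defined like $Z$, but with $T$ replaced by independent uniform columns $c_1,\dots,c_L$.

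Given $S$, let $y$ be the fraction of columns $c$ with $S\cap B_c\neq\emptyset$. The probability of avoiding these columns is $(1-y)^L$ with replacement. Without replacement, it lies between $(1-y')_+^L$ and $(1-y)^L$, where $y'=y+yL/(n_c-L)$. Convexity and $Ly(1-y)^{L-1}\le1$ give
$$0\le\tilde Z(B)-Z(B)\le\frac{L}{n_c-L}.\tag{A1}$$
This argument works for any distribution of $S$.

Now set
$$P_j=\bigcup_{i<j}B_{c_i},\qquad P_j'=\bigcup_{i>j}B'_{c_i},\qquad I_j=P_j\cup P'_j.$$
The set $I_j$ is independent of $(S,c_j)$. Replacing $B'$ by $B$ one column at a time yields
$$\tilde Z(B')-\tilde Z(B)=\frac1L\sum_{j=1}^L\mathbb E\big[H_B(I_j)-H_{B'}(I_j)\big].\tag{A2}$$

Let $E_j=\{S\cap I_j=\emptyset,\ S\cap B_{c_j}\ne\emptyset\}$, and define $E'_j$ with $B'_{c_j}$ in place of $B_{c_j}$. On $E_j$, the index $j$ is the first at which $S$ meets $B_{c_j}$. On $E'_j$, it is the last at which $S$ meets $B'_{c_j}$. Each family of events is therefore disjoint. In particular,
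$$\frac1L\sum_j\mathbb EH_{B'}(I_j)=\sum_j\mathbb P[E_j']\le1.$$
Hence the terms of (A2) with $|I_j|\le s$ contribute at most $2\delta$.

The remaining terms contribute at most
$$\sum_j\mathbb P[E_j,\ |I_j|>s]\le\mathbb P[\exists j:\ S\cap I_j=\emptyset,\ |I_j|>s].$$
On the last event, $S$ avoids some $P_j$ or $P_j'$ of size greater than $s/2$. Both families are nested, so $S$ avoids the smallest such member of one of them. Given the columns, this has probability at most $2e^{-Ks/(2n_r)}$. Together with (A1), this proves the lemma. ∎

### A2.2 Estimation of the Column Profile

If $N$ is a sum of independent indicators and $0<\theta\le1$, then $\mathbb Ee^{\pm\theta(N-\mathbb EN)}\le e^{\theta^2\mathbb EN}$. Consequently,
$$\mathbb P\big[|N-\mathbb EN|>\theta(\nu+\mathbb EN)\big]\le2e^{-\theta^2\nu}.\tag{A3}$$

**Proof of Lemma 2.** Let $I_*$ minimize $\mu$ over sets of size at most $s$. Write $N=N_1+N_2$, where $N_1(I)$ counts the relevant indices with $D_i\subseteq I_*$ and $N_2(I)$ counts the others.

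The variable $N_1(I)$ depends on $I$ only through $I\cap I_*$. By (A3), outside an event of probability $2^{s+1}e^{-\theta^2\nu}$, we have $|N_1(I)-\mathbb EN_1(I)|\le\theta(\nu+\mu(I))$ for all $I$.

Let $R=\max_{|I|\le s}|N_2(I)-\mathbb EN_2(I)|$. Symmetrization with independent signs $\epsilon_i$ gives
$$\mathbb Ee^{\theta R}\le\mathbb E\exp\Big(2\theta\max_{|I|\le s}\Big|\sum_{i:D_i\not\subseteq I_*}\epsilon_i\mathbf 1\{D_i\not\subseteq I\}\Big|\Big).$$
Condition on the $D_i$, so that the sum has $N_*=N(I_*)$ terms.

Suppose a collection of indices is shattered by the patterns $\mathbf 1\{D_i\not\subseteq I\}$. Some $I$ contains all the corresponding $D_i$, so their union has size at most $s$. For each index, some $I$ contains all these sets except that one, so each has an element belonging to no other. The collection therefore has size at most $s$.

By Sauer's lemma [12], the number of patterns is at most
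$$\sum_{j\le s}\binom{N_*}{j}\le\theta^{-2s}(1+\theta^2)^{N_*}.$$
Each pattern contributes at most $2e^{2\theta^2N_*}$ to the conditional expectation. Thus
$$\mathbb Ee^{\theta R}\le2\theta^{-2s}\,\mathbb Ee^{3\theta^2N_*}\le2\theta^{-2s}e^{6\theta^2\mu(I_*)}.$$
Markov's inequality gives $R\le6\theta(\nu+\mu(I_*))$, except with probability $2\theta^{-2s}e^{-6\theta^2\nu}$. Since $\mu(I_*)\le\mu(I)$, adding the two bounds completes the proof. ∎

**Proof of Lemma 3.** We have $s\ge1$ and $\theta\le1/100$. Since $m\ge d_c/(2K)$ and $\pi\ge1/2$,
$$\nu\ge\frac{bn_r}{4K},\qquad\text{so}\qquad e^{-\theta^2\nu}\le b^{-4s}.$$

If $K\le b$, the estimator is unbiased. The number of sets $I$ with $|I|\le s$ is at most $K^s(1+1/K)^{n_r}\le b^{2s}$. By (A3), the failure probability is at most $2b^{-2s}\le1/b$.

If $K>b$, we first bound the bias. When $\omega(I)=0$, both the profile and its estimate vanish. Otherwise, let $\psi_c(k)$ be the probability that a uniform $k$-subset of $I^c$ meets $B_c^t$. Then
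$$H_{B^t}(I)=L\omega(I)\,\mathbb E\psi_c(K),\qquad\mathbb E\hat H_t(I)=L\omega(I)\,\mathbb E\psi_c(|S\setminus I|).$$
The increment $\psi_c(k+1)-\psi_c(k)$ is the probability of a first hit at draw $k+1$, which is nonincreasing in $k$. Hence $(k/K)\psi_c(K)\le\psi_c(k)\le\psi_c(K)$ for $k\le K$. It follows that
$$0\le H_{B^t}(I)-\mathbb E\hat H_t(I)\le\frac{|I|}{n_r}H_{B^t}(I)\le\theta H_{B^t}(I).$$

Now apply Lemma 2 to $D_i=S_i\cap B^t_{c_i}$, and multiply its conclusion by $\omega(I)/\nu$. The fluctuation is at most $7\theta(1+H_{B^t}(I))$, except with probability $4b^{-3s}\le1/b$. ∎

### A2.3 The Upper Bound

**Proof of Theorem 1.** Fix $t$ and assume the event of Lemma 3. Then $B^t$ is compatible with $t$. Every compatible $B'$ satisfies
$$(1-8\theta)(1+H_{B^t}(I))\le(1+8\theta)(1+H_{B'}(I))\quad\text{for all }|I|\le s.$$
Lemma 1 therefore applies with $\delta=24\theta$. Since $L/n_c\le1/b$,
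$$F_M(t)\le\hat F(t)\le F_M(t)+48\theta+\frac2{\sqrt b}+\frac2b\le F_M(t)+\zeta.\tag{A4}$$

The estimate $\hat H_t$ is nonincreasing in $t$, so $\hat F$ is nondecreasing. We need (A4) at only two deterministic points.

At $t_+=Q_M(1-\alpha+2\zeta)$, it gives $\hat\tau\le t_+$. Next let $t_-=Q_M(1-\alpha+\zeta)$. If $t_-=0$, then $\hat\tau\ge t_-$ holds trivially. Otherwise, choose $t'\in[0,t_-)$ such that $B^t$ is constant on $[t',t_-)$. Then (A4) gives $\hat F(t')<1-\alpha+2\zeta$, and so $\hat\tau\ge t_-$.

Both bounds hold with probability at least $1-2/b$. Since $\hat\tau$ is independent of the test block, the coverage is
$$\mathbb EF_M(\hat\tau)\ge1-\alpha+\zeta-2/b\ge1-\alpha.$$
The procedure is $(1,2\zeta)$-efficient because $2/b\le2\zeta$. ∎

### A2.4 The Lower Bound

**Proof of Theorem 2.** By translation, assume $\hat M=0$. Define
$$\rho=\frac1{3600},\qquad\sigma=(64\Lambda_+)^{-1/4},\qquad\gamma=\frac\rho4\Big(\frac{\alpha\sigma}4\Big)^4,\qquad\eta=\frac{\rho\gamma}{200}.$$
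Thus $\eta=c_1/\Lambda_+$, where $c_1<1/20$ depends only on $\alpha$. Take $c_\alpha=c_1^{3/2}$.

The hypothesis implies
$$\max\{p,K/n_r,L/n_c\}\le\eta,\qquad\frac{KL}{n_rn_c}\le\eta^3.\tag{A5}$$
For the second inequality, use $KL/(n_rn_c)=p^2/\Lambda$ when $\Lambda\ge1$, and $KL/(n_rn_c)\le c_\alpha^2$ otherwise. Suppose, for a contradiction, that a valid $(A,\eta)$-efficient procedure exists.

*Step 1: the core.* Let $k=\lfloor n_r/K\rfloor$ and $l=\lfloor n_c/L\rfloor$, and call $[2k]\times[2l]$ the core. Put $S_0=S\cap[2k]$, $T_0=T\cap[2l]$ and $N_0=|S_0||T_0|$. Then
$$\mathbb EN_0\le4,\qquad\mathbb P[N_0\ge1]\ge(1-e^{-1.9})^2>2/3.$$
Moreover,
$$\mathbb P[|S_0|=2]=\binom K2\frac{2k(2k-1)}{n_r(n_r-1)}\prod_{i=0}^{K-3}\Big(1-\frac{2k-2}{n_r-2-i}\Big)\ge\frac{K^2}4\cdot\frac1{2K^2}\cdot e^{-2}>\frac1{60},$$
because each factor in the product is at least $1-2/K$. The same holds for $T_0$. So the event $\mathcal E=\{|S_0|=|T_0|=2\}$ has probability at least $\rho$.

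*Step 2: two distributions on matrices.* Pair the rows of the core, and give each pair opposite signs $u_r$, independently and uniformly. Define column signs $v_c$ in the same way. For $a\in\{0,\sigma\}$ and $q\in[0,1/2]$, let
$$f_a(q)=\mathbb E\prod_{(r,c)\in S_0\times T_0}(1-q-qa\,u_rv_c).$$
Each factor lies in $[0,1]$ and has mean $1-q$. Therefore $1-4q\le f_a(q)\le1-q\,\mathbb P[N_0\ge1]$. By continuity, some $q\in[\alpha/4,1/2]$ satisfies $f_0(q)+f_\sigma(q)=2(1-\alpha)$. Fix this $q$.

The probability that $S_0$ or $T_0$ contains both members of a pair is at most $K/n_r+L/n_c\le2\eta$. Outside this event, the signs in the product are independent. On expanding the product, only subgraphs with all degrees even survive. These have an even number of edges and contribute nonnegatively. On $\mathcal E$, the four-cycle contributes $(q\sigma)^4$.

It follows that $f_\sigma(q)-f_0(q)\ge\rho(q\sigma)^4-4\eta\ge2\gamma$, and so
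$$f_0(q)\le1-\alpha-\gamma,\qquad f_\sigma(q)\ge1-\alpha+\gamma.\tag{A6}$$

Let $G(t)=\min\{1,\kappa\log(1+t)\}$, with $\kappa=\eta/\{4(1+\log A)\}$. This is a concave distribution function on $[0,\infty)$, and
$$G(At)\le G(t)+\eta/4.\tag{A7}$$

Define a distribution $\mathbb P_a$ on matrices as follows. Outside the core, set $M_{rc}=0$. Within the core, given $u,v$, draw independent variables $\chi_{rc}$. Each is uniform on $(1-q,1)$ with probability $q(1+au_rv_c)$, and uniform on $(0,1-q)$ otherwise. Set $M_{rc}=\pm G^{-1}(\chi_{rc})$, with independent fair signs.

Under $\mathbb P_0$, the core entries are i.i.d., symmetric and unimodal. Their absolute values have distribution function $G$.

*Step 3: consequences of efficiency.* Let $\bar F(t)=\mathbb E_0F_M(t)=\mathbb E\,G(t)^{N_0}$ and $t_0=G^{-1}(1-q)$. Then $\bar F(t_0)=f_0(q)$ and $\mathbb E_\sigma F_M(t_0)=f_\sigma(q)$. Choose $t_1>t_0$ with $\bar F(t_1)=1-\alpha+2\eta$.

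The signs are exactly balanced, so by symmetry $\mathbb E_a[F_M(t)\mid u,v]$ does not depend on $u,v$. Changing one of the $4kl$ core entries changes $F_M(t)$ by at most $KL/(n_rn_c)$. The Efron–Stein inequality and (A5) give
$$\mathrm{Var}_aF_M(t)\le kl\Big(\frac{KL}{n_rn_c}\Big)^2\le\eta^3.$$

Now apply Chebyshev's inequality and (A6). Except with probability $\eta$, the quantile $Q_M(1-\alpha+\eta)$ is at most $t_1$ under $\mathbb P_0$, and at most $t_0$ under $\mathbb P_\sigma$. Efficiency then implies
$$\mathbb P_0[W>At_1]\le2\eta,\qquad\mathbb P_\sigma[W>At_0]\le2\eta.\tag{A8}$$

*Step 4: the data cannot separate the two distributions.* For a core entry, set $\xi_{rc}=0$ if it is unobserved. If it is observed, set $\xi_{rc}=1$ when $\chi_{rc}>1-q$, and $\xi_{rc}=-q/(1-q)$ otherwise. The likelihood ratio of the calibration data is
$$\mathcal L=\mathbb E_{u,v}\prod_{r,c}(1+\sigma u_rv_c\xi_{rc}).$$

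Under $\mathbb P_0$, the $\xi_{rc}$ are independent and centered, with variance $pq/(1-q)\le p$. Put $\vartheta=\sigma^2pq/(1-q)$, and let $(u',v')$ be an independent copy of $(u,v)$. Then
$$\mathbb E_0\mathcal L^2=\mathbb E\prod_{r,c}(1+\vartheta u_ru'_rv_cv'_c)\le\mathbb Ee^{\vartheta\langle u,u'\rangle\langle v,v'\rangle}.$$

The two inner products are twice the sums of $k$ and $l$ independent signs. Their moment generating functions are dominated by those of $N(0,4k)$ and $N(0,4l)$. Replacing each in turn gives
$$\mathbb E_0\mathcal L^2\le(1-16\vartheta^2kl)^{-1/2}\le(3/4)^{-1/2},$$
since $16\vartheta^2kl\le16\sigma^4\Lambda\le1/4$.

The total variation distance between the two laws of the data is thus at most $\frac12(\mathbb E_0\mathcal L^2-1)^{1/2}<1/4$. The test block is independent of the data, so (A8) yields
$$\mathbb P_0[W\le At_0\mid\mathcal E]\ge1-\frac{2\eta}\rho-\frac14\ge\frac12.\tag{A9}$$

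*Step 5: validity fails.* With probability at least $1-4p$, no entry of $S_0\times T_0$ is observed. Under $\mathbb P_0$, these entries are then still i.i.d. given everything the procedure sees.

The region $\hat C$ lies in a product of intervals of length $2W$. By symmetric unimodality, each interval has probability at most $G(W)$. Validity, (A8) and (A9) give
$$1-\alpha\le4p+\mathbb E_0G(W)^{N_0}\le4p+2\eta+\bar F(At_1)-\frac\rho2\big\{G(At_1)^4-G(At_0)^4\big\}.$$

Since $\mathbb EN_0\le4$, increments of $\bar F$ are at most four times those of $G$. By (A6) and (A7),
$$\bar F(At_1)\le1-\alpha+3\eta,\qquad G(At_1)-G(At_0)\ge\frac{\gamma+2\eta}4-\frac\eta4\ge\frac\gamma4.$$
Also $G(At_0)\ge1/2$, so the difference of fourth powers is at least $\gamma/8$.

We obtain $\rho\gamma/16\le4p+5\eta\le9\rho\gamma/200$, which is false. Hence $\eta_A^*\ge\eta\ge c_\alpha/\Lambda_+$. ∎

**Proof of Corollary 1.** Suppose $\Lambda\to\infty$. In both parts, eventually $K\le d_c$ and $L\le d_r$. One of $d_r/L$ and $d_c/K$ is at least $\sqrt\Lambda$. Theorem 1, applied to $M$ or its transpose, gives $\eta_A^*\le\eta_1^*\to0$.

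Otherwise, $\Lambda$ is bounded along a subsequence. In both parts, $p$, $K/n_r$ and $L/n_c$ tend to zero. Theorem 2 then bounds $\eta_A^*$ away from zero along that subsequence. ∎

### A2.5 The Polynomial-Time Method

**Proof of Theorem 3.** All implicit constants below are absolute. We may assume that $b$ exceeds a large constant. Otherwise, taking $C$ large makes $\eta>\alpha$, and returning the whole space suffices. Note that $b\le n$ and $h\ge\log n$.

*Step 1: uniform concentration.* We claim that, with probability at least $1-1/b$, the following holds for every $B=B^t$ and all $|I|,|J|\le2g^3h$:
$$|X(I^c,J^c)-B(I^c,J^c)|\le252\,g^{-3}\big(1+B(I^c,J^c)\big).\tag{A10}$$

Fix $B$, and let $(I_*,J_*)$ minimize $B(I^c,J^c)$ under these size constraints. Consider the pairs $(I,J)$ with given intersections $I'=I\cap I_*$ and $J'=J\cap J_*$. The rectangle $I'^c\times J'^c$ contains $I^c\times J^c$. It is covered by $I^c\times J^c$, $I_*^c\times J_*^c$, $I\times J_*$ and $I_*\times J$. Hence
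$$B(I'^c,J'^c)\le2B(I^c,J^c)+8g^6.$$

Treat rows and columns as distinct elements of one ground set. Form three families of random sets, indexed by the entries $(r,c)$ of $B$ in $I'^c\times J'^c$. The sets are $\{r\}$, $\{c\}$ and $\{r,c\}$ respectively if the entry is observed, and empty otherwise. Apply Lemma 2 to each family, with $s=4g^3h$, $\nu=ph^2=bh$ and $\theta=g^{-9}$. The identity
$$\mathbf 1\{r\notin I,\,c\notin J\}=\mathbf 1\{r\notin I\}+\mathbf 1\{c\notin J\}-\mathbf 1\{\{r,c\}\not\subseteq I\cup J\}$$
bounds the left side of (A10) by $21g^{-9}(1+B(I'^c,J'^c))$, which suffices.

There are at most $2^s$ choices of $(I',J')$ and at most $n^2+1$ sets $B^t$. The total failure probability is therefore at most
$$12(n^2+1)\exp\big(-h\{g^9-4g^3\log(2g^{18})\}\big)\le1/b.$$
From now on, assume (A10) and fix $B=B^t$.

*Step 2: returning zero is accurate.* Draw $K$ rows and $K$ columns with replacement, and let $E$ be the event that the resulting array avoids $B$. Let $I$ consist of all rows that meet $B$ in a drawn column, and define $J$ symmetrically.

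Draw one more row and one more column. Then $\mathbb E[\mathbf 1_E|I|/n]$ is the probability that, within the original columns, only the new row meets $B$. By exchangeability, this is at most $1/(K+1)$. The same holds for $J$.

Likewise, $K^{-2}\mathbb E[\mathbf 1_EB(I^c,J^c)]$ is the probability that only the new corner of the enlarged array lies in $B$. This is at most $(K+1)^{-2}$. Therefore
$$Z^\circ(B)\min\Phi_B\le\mathbb E[\mathbf 1_E\Phi_B(I,J)]\le1+2g.$$

If $\min\Phi_B\le g^2/2$, then (A10) applies to the minimizer and gives $\min\Phi_X\le g^2$. So whenever step 2 of Algorithm 2 returns zero, we have $Z^\circ(B)\le6/g$.

*Step 3: filling the removed rows and columns changes little.* In the remaining case, $|I_0|+|J_0|\le gh$ and $X(U,V)\le g^2$. By (A10), $B(U,V)\le2g^2$.

Let $I_-\subseteq I_0$ be the set of rows having fewer than $gh/2$ entries of $B$. Minimality of $(I_0,J_0)$ gives $X(I_-,V)\ge g|I_-|/h$, whereas $B(I_-,V)\le g|I_-|/(2h)\le g^2/2$.

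Subtracting (A10) for $(I_0,J_0)$ from (A10) for $(I_0\setminus I_-,J_0)$ shows that these two quantities differ by $O(1/g)$. Hence $|I_-|/h=O(g^{-2})$. The same argument applies to columns.

Let $B^+$ equal $B$ on $U\times V$ and one elsewhere. A row in $I_0\setminus I_-$ avoids $B$ in all $K$ drawn columns with probability at most $e^{-g/2}$. A union bound over the drawn rows and columns gives
$$0\le Z^\circ(B)-Z^\circ(B^+)\le O(g^{-2})+ge^{-g/2}=O(1/g).\tag{A11}$$

*Step 4: the fit is accurate on small rectangles.* Let $I\subseteq U$ and $J\subseteq V$ have size at most $g^3h$. By (A10) and inclusion–exclusion, the normalized sum of $X-B$ is $O(1/g)$ on each of $U\times V$, $I\times V$, $U\times J$ and $I\times J$. Also $|I_1|,|J_1|\le g^3h$, because $X(U,V)\le g^2$.

By Grothendieck's inequality, the maximum over vectors in the definition of $\|\cdot\|_\star$ is at most eight times the largest absolute normalized sum over a subrectangle of $I_1\times J_1$ [13]. Thus $\|B-X\|_\star=O(1/g)$. The same bound follows for $\|\hat Y-X\|_\star$ and $\|\hat Y-B\|_\star$.

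Put $\Delta=\hat Y-B^+$, which vanishes outside $U\times V$. Let $I\subseteq U$ and $J\subseteq V$ have size at most $\lceil h\rceil$. The part of $\Delta(I,J)$ within $I_1\times J_1$ is bounded by $\|\Delta\|_\star$.

The rest of $I\times J$ lies in $(I\setminus I_1)\times V$ or $U\times(J\setminus J_1)$. On each of these rectangles, $X$ has normalized sum at most $2/g$. The nonnegative matrices $B$ and $\hat Y$ therefore have normalized sum $O(1/g)$ there. Consequently, for some $\delta=O(1/g)$,
$$|\Delta(I,J)|\le\delta\quad\text{whenever each of }I,J\text{ equals }[n]\text{ or has size at most }\lceil h\rceil.\tag{A12}$$

*Step 5: from rectangles to coverage.* For $z\in[0,1]$, let $Y=B^++z\Delta$, and define
$$\Pi=\prod_{i,j<K}(1-Y_{r_ic_j}),\qquad\phi(r)=\prod_{j<K}(1-Y_{rc_j}),\qquad\psi(c)=\prod_{i<K}(1-Y_{r_ic}).$$
By symmetry among the $K^2$ factors,
$$\frac{d}{dz}Z^\circ(Y)=-h^{-2}\,\mathbb E\big[\Pi\,\phi^\top\Delta\psi\big].$$

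Put $x=\|1-\phi\|_1/h$ and $y=\|1-\psi\|_1/h$. The vector $(1-\phi)/(1+x)$ has entries in $[0,1]$ and sum at most $h$. It is therefore a convex combination of indicators of sets of size at most $\lceil h\rceil$. The same holds for $(1-\psi)/(1+y)$. By (A12),
$$h^{-2}|\phi^\top\Delta\psi|\le\delta(2+x)(2+y)\le\frac\delta2\big\{(2+x)^2+(2+y)^2\big\}.$$

Given the columns, $\Pi$ has mean $(1-x/K)^{K-1}\le e^{-x/2}$. Given the rows, its mean is at most $e^{-y/2}$. Since $(2+x)^2e^{-x/2}\le6$, integrating over $z$ gives
$$|Z^\circ(\hat Y)-Z^\circ(B^+)|\le6\delta.\tag{A13}$$

*Step 6: calibration.* Applying (A1) to columns and then to rows gives $|Z^\circ(B)-Z(B)|\le4/b$.

The matrix $X$ changes only when $t$ reaches an observed absolute residual. Run Algorithm 2 at these values and at zero, and extend the outputs to a right-continuous step function $\hat F$. By Hoeffding's inequality, $O(g^2\log n)$ Monte Carlo draws per value make all simulation errors at most $1/g$, except with probability $1/b$.

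Step 2, (A11) and (A13) now give an absolute constant $C_0\ge2$ such that, with probability at least $1-2/b$,
$$\sup_{t\ge0}|\hat F(t)-F_M(t)|\le\zeta_0:=C_0/g.$$

If $3\zeta_0>\alpha$, return the whole space. Otherwise return the hyper-cube centered at $\hat M_{S\times T}$ with half-width $\hat\tau=\inf\{t\ge0:\hat F(t)\ge1-\alpha+2\zeta_0\}$. On the event above,
$$Q_M(1-\alpha+\zeta_0)\le\hat\tau\le Q_M(1-\alpha+3\zeta_0).$$
Since $\zeta_0\ge2/b$, validity and $(1,3\zeta_0)$-efficiency follow as in Theorem 1. The procedure makes at most $n^2+1$ calls to Algorithm 2, so it runs in polynomial time. ∎
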